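\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{xspace}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}
\newcommand{\oona}{(1+1)~NA\xspace}
\newcommand{\quarter}{\textsc{Quarter}\xspace}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\expect}[1]{\mathrm{E}[#1]}
\renewcommand{\phi}{\varphi}

\title{A Simpler Runtime Analysis of Neuroevolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fischer, Larsen and Witt analyzed an evolutionary algorithm that tunes the
angle and the bias of a neuron, at resolution~$r$, until the neuron
recognizes a quarter of the unit circle. By their main theorem, local
mutation takes time $O(r^2)$ in expectation and $O(r)$ with constant
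probability, and harmonic mutation takes expected time $O(\log^3 r)$.
We give a short proof of all three bounds, with explicit constants and
without drift analysis. It rests on two observations: the fitness function
has only $O(r)$ values, and near the optimum the search points that are
better than a given one form a rectangle. A separate argument based on the
same rectangles improves the bound for harmonic mutation to $O(\log^2 r)$.
\end{abstract}

\section{Introduction}

In \emph{neuroevolution}, the parameters or the structure of a neural
network are optimized by an evolutionary algorithm. Such algorithms need no
gradients, so they also apply to neurons with a threshold activation. Their
runtime analysis was initiated by Fischer, Larsen and Witt~\cite{FLW23}, who
introduced the algorithm \oona together with several classification
problems on the unit circle. Later work has treated neurons with an
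additional bend parameter and dynamic fitness evaluation~\cite{FWW24}, as
well as the evolution of network architectures~\cite{LQS24,LQL25}.

The central result of~\cite{FLW23} is its Theorem~2, which gives three
runtime bounds for the problem \quarter. The subsequent upper bounds in that
paper are obtained by adapting its proof. This proof, the only one we are
aware of, measures how much fitness a step gains. It uses four lemmas,
sequences of neutral rotations that make room for a change of bias, and a
martingale drift theorem. For harmonic mutation, it runs a multiplicative
drift analysis in four cases, with Taylor and rounding estimates that
translate between bias and arc length.

We prove the same theorem by counting, so that the size of a fitness gain
never has to be estimated. The classification error always equals one of
three terms, each of which depends on a single parameter of the neuron.
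Hence there are only $O(r)$ fitness levels, which settles local mutation
apart from one random walk on a cycle. Moreover, once the fitness exceeds
$3/4$, the better search points form a rectangle next to the current one.
If this rectangle has $R$ points, harmonic mutation hits each of them with
probability $\Omega(1/(R\log^2 r))$, and therefore halves $R$ with
probability $\Omega(1/\log^2 r)$.

Several ingredients come from earlier work. From~\cite{FLW23} we keep the
division of a run at fitness $3/4$, the passage of this threshold by a lucky
initialization or one large jump, and the random walk at maximal bias. The
fitness-level method is classical~\cite{Weg01}. Halving arguments for the
harmonic distribution in one dimension were given by Dietzfelbinger, Rowe,
Wegener and Woelfel~\cite{DRWW08,DRWW11}; see also~\cite{HOS20}. The
principle that uniform sampling from the set of better points reaches an
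optimum in logarithmically many steps is known from pure adaptive
search~\cite{ZWSB95}. Our contribution is the description of the fitness
landscape that makes these elementary arguments sufficient.

Section~\ref{sec:preliminaries} recalls the model.
Section~\ref{sec:runtime} proves the theorem and then, as a supplement,
sharpens its third bound. Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:preliminaries}

All definitions in this section are those of~\cite{FLW23}, specialized to
one neuron with two inputs and variable bias.

\subsection{Artificial Neuron}

A neuron with angle $\alpha$ and bias $\beta\in[-1,1]$ outputs~$1$ on the
input $(z_1,z_2)$ if $z_1\cos\alpha+z_2\sin\alpha\ge\beta$, and $0$
otherwise. The points of the unit circle with output~$1$ thus form an arc
with center~$\alpha$ and half-length $\arccos\beta$. Given a set of points
on the circle that should have output~$1$, the \emph{fitness}~$f$ of the
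neuron is the fraction of the circle that it classifies correctly.

\subsection{Algorithms}

For a resolution~$r$, a search point is a pair $x=(\phi,b)$ with
$\phi\in\{0,\dots,r-1\}$ and $b\in\{0,\dots,r\}$. It encodes the neuron with
$\alpha=2\pi\phi/r$ and $\beta=2b/r-1$. Changes of~$\phi$ are taken
modulo~$r$ and changes of~$b$ modulo~$r+1$. The \oona draws its first search
point uniformly from $\{0,\dots,r\}^2$, reading $\phi=r$ as~$0$, and then
repeats the following iteration.
\begin{enumerate}
\item Create a copy $y$ of the current point~$x$. Independently for each of
its two components, with probability $1/2$ add $\sigma\ell$ to the
component, where $\sigma$ is a uniform random sign and $\ell$ is a step
size.
\item Replace $x$ by $y$ if $f(y)\ge f(x)$.
\end{enumerate}
\emph{Local mutation} uses $\ell=1$. \emph{Harmonic mutation} chooses
$\ell=j\in\{1,\dots,r\}$ with probability $1/(jH_r)$, where
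$H_r=\sum_{j=1}^r 1/j=O(\log r)$. The \emph{neighbors} of~$x$ are the eight
points obtained by changing one or both components by~$\pm1$.

\subsection{Problem}

\begin{definition}
In the problem \quarter, the points that should have output~$1$ are those
with polar angle in $[0,\pi/2]$.
\end{definition}

The perfect neuron has $\alpha=\pi/4$ and $\beta=\sqrt2/2$, which
corresponds to $\phi^*=r/8$ and $b^*=(1+\sqrt2/2)\,r/2$.

\paragraph{Optimization time}
A search point is \emph{optimal} if $\abs{\phi-\phi^*}<1$ and
$\abs{b-b^*}<1$. The optimization time is the number of fitness evaluations
until the current point is optimal for the first time. It equals $T+1$,
where $T$ is the number of iterations up to that moment. We regard the run
as finished after these $T$ iterations.

\section{Runtime Analysis}
\label{sec:runtime}

The following is Theorem~2 of~\cite{FLW23}, with explicit constants added.

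\begin{theorem}
\label{theo:main}
Let $r$ be a positive multiple of~$8$. The \oona with one neuron and
variable bias has the following properties on \quarter.
\begin{enumerate}
\item With local mutation, $\expect{T}\le 16r^2+48r=O(r^2)$.
\item With local mutation, $T\le 96r$ holds with probability at least $1/54$.
\item With harmonic mutation,
$\expect{T}\le (432+64\log_2 r)H_r^2=O(\log^3 r)$.
\end{enumerate}
\end{theorem}

We work with the \emph{error} $e(x)=\pi(1-f(x))$, which is half the
misclassified length and never increases during a run. Let
$w(b)=\arccos(2b/r-1)$ be the half-length of the neuron's arc, let
$d(\phi)\in[0,\pi]$ be the distance along the circle from its center
$2\pi\phi/r$ to $\pi/4$, and put
\[
u(b)=\abs{w(b)-\pi/4},\qquad
v(b)=\min\{w(b)+\pi/4,\ 7\pi/4-w(b)\}.
\]
These three functions determine the error on the whole search
space.\footnote{Lemma~3 of~\cite{FLW23} gives the misclassified length, on a
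part of the search space, as $2u+\max\{0,d-u\}$ in our notation. The second
summand has to be doubled, since a rotation beyond the nested position
creates errors at both ends of the arc. The sum then collapses to
$2\max\{d,u\}$.}

\begin{lemma}
\label{lem:formula}
For all search points,
$e(\phi,b)=\min\bigl\{\max\{d(\phi),u(b)\},\,v(b)\bigr\}$.
\end{lemma}

\begin{proof}
Write $a=\pi/4$. Up to rotation and reflection, the misclassified set is the
symmetric difference of the arcs $[-a,a]$ and $[d-w,d+w]$. Note that
$u\le v$. If $d\le u$, the arcs are nested and this set has length~$2u$. If
$u<d<v$, then $-a<d-w<a<d+w<2\pi-a$, so its length is
$(d-w+a)+(d+w-a)=2d$. If $d\ge v$, then the two arcs (for $v=w+a$) or their
complements (for $v=2\pi-w-a$) have disjoint interiors, and the length
is~$2v$.
\end{proof}

We have $v(b)>\pi/4$ for $b<r$ and $u(r)=v(r)=\pi/4$. In particular, all
points with $b=r$ have error $\pi/4$. Define the \emph{plateau}~$P$ and the
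\emph{core}~$C$ by
\begin{align*}
P&=\{(\phi,r)\mid \phi\ne\phi^*\},\\
C&=\{x\mid e(x)<\pi/4\}=\{(\phi,b)\mid 0<\phi<r/4,\ r/2<b<r\}.
\end{align*}
The algorithm never leaves the core, and $r\ge8$ implies
\begin{equation}
\label{eq:core}
\abs{C}=\Bigl(\frac r4-1\Bigr)\Bigl(\frac r2-1\Bigr)
\ge\frac{r+1}{9}\cdot\frac{r+1}{3}=\frac{(r+1)^2}{27}.
\end{equation}
Let $B(x)=\{y\mid e(y)<e(x)\}$ be the set of points better than~$x$. The
next lemma collects everything else that we need to know about the
landscape.

\begin{lemma}
\label{lem:landscape}
\leavevmode
\begin{enumerate}
\item[(a)] The error takes at most $3r$ different values.
\item[(b)] If $x\in C$, then $B(x)=I\times J$, where
$I=\{\phi\mid d(\phi)<e(x)\}$ and $J=\{b\mid u(b)<e(x)\}$ are intervals of
integers.
\item[(c)] Every non-optimal point $x\notin P$ has a neighbor in $B(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every value of $e$ is a value of $d$, $u$ or~$v$, and there are at most
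$(r/2+1)+2(r+1)\le 3r$ of these.

(b) The product form follows from Lemma~\ref{lem:formula} and
$v\ge\pi/4>e(x)$. The factors are intervals because $d$ and $u$ grow
strictly as their arguments move away from $\phi^*$ and $b^*$, respectively,
in either direction.

(c) Unless it is at its minimum, each of $d$, $u$ and $v$ can be strictly
decreased by changing its argument by~$\pm1$. For $d$ and~$u$, this follows
from the monotonicity just noted, which also shows that every minimizer
of~$u$ satisfies $\abs{b-b^*}<1$. For~$v$ and $0<b<r$, move $b$ so as to
decrease the term that attains the minimum. From $b=0$, wrap around to the
minimizer $b=r$.

The minimum $u_{\min}$ of $u$ is less than $2\pi/r$. Indeed, the open
interval from $\cos(\pi/4+2\pi/r)$ to $\cos(\pi/4-2\pi/r)$ has length
$\sqrt2\sin(2\pi/r)\ge 4\sqrt2/r>2/r$, so it contains some bias $2b/r-1$.

Now let $x=(\phi,b)$ and $g=\max\{d(\phi),u(b)\}$. If $e(x)=v(b)<g$, then
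$b\ne r$, since $x\notin P$ and the point $(\phi^*,r)$ has $v=g$. So we can
decrease~$v$, and with it the error. Otherwise $e(x)=g$. Here $g>u_{\min}$,
for else $b$ would minimize~$u$ and $d(\phi)<2\pi/r$, making $x$ optimal.
Decreasing each of $d$ and $u$ that is not at its minimum therefore gives a
neighbor at which both are less than~$g$.
\end{proof}

We begin with local mutation. The second statement comes first, since its
estimate is used again for the first.

\begin{proofof}{the 2nd statement of Theorem~\ref{theo:main}}
Local mutation creates each neighbor with probability at least $1/16$. By
Lemma~\ref{lem:landscape}(c), every iteration that starts outside~$P$ thus
decreases the error with probability at least $1/16$. By
Lemma~\ref{lem:landscape}(a), the expected number of iterations that start
outside~$P$ is at most $16\cdot3r=48r$, whatever the initial point.

By~\eqref{eq:core}, the run starts in~$C$ with probability at least $1/27$.
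It then never visits~$P$, and Markov's inequality gives $T\le96r$ with
conditional probability at least $1/2$.
\end{proofof}

\begin{proofof}{the 1st statement of Theorem~\ref{theo:main}}
It remains to count the iterations that start in~$P$. During a stay in~$P$,
every mutation that keeps the bias is accepted, and every other mutation is
rejected or ends the stay. So the angle follows a random walk on a cycle of
length~$r$ that moves in each direction with probability $1/8$ per
iteration, and the stay ends at the latest when this walk hits~$\phi^*$.
From distance~$j$, this takes $j(r-j)\le r^2/4$ moves in expectation (the
duration of a fair gambler's ruin game~\cite[Ch.~XIV]{Fel68}), that is, at
most $r^2$ iterations.

After a stay, the current point lies outside~$P$ and has error at most
$\pi/4$. Unless the run is finished, the next iteration decreases the error
with probability at least $1/16$, and then $P$ is never visited again. The
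expected number of stays is therefore at most~$16$, and
$\expect{T}\le16r^2+48r$.
\end{proofof}

Harmonic mutation leaves a component unchanged with probability at least
$1/2$, and moves it by~$j$ in a given direction with probability at least
$1/(4jH_r)$. Hence, for $1\le m\le r$ and independently for the two
components,
\begin{equation}
\label{eq:hit}
\text{each value within distance $m$ is produced with probability at least }
\frac{1}{4mH_r}.
\end{equation}

\begin{proofof}{the 3rd statement of Theorem~\ref{theo:main}}
By~\eqref{eq:hit} with $m=r$ and by~\eqref{eq:core}, every offspring lies
in~$C$ with probability at least $\abs{C}/(4rH_r)^2\ge1/(432H_r^2)$. So the
core is reached within $432H_r^2$ iterations in expectation.

Let the current point $x\in C$ be non-optimal and let $R=\abs{B(x)}$. By
Lemma~\ref{lem:landscape}, $B(x)$ is a rectangle $I\times J$ that contains a
neighbor of~$x$. Its points thus differ from~$x$ by at most $\abs{I}$ in the
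angle and at most $\abs{J}$ in the bias. By~\eqref{eq:hit}, each of them is
created with probability at least
\[
\frac{1}{4\abs{I}H_r}\cdot\frac{1}{4\abs{J}H_r}=\frac{1}{16RH_r^2}.
\]
Sort $B(x)$ by increasing error. Each of the first $\lceil R/2\rceil$
points~$y$ has $\abs{B(y)}<R/2$. Hence the iteration at least halves~$R$
with probability at least $1/(32H_r^2)$. Since $R$ never increases, is less
than $r^2/8$ in the core, and is at least~$1$ until the run is finished, at
most $2\log_2 r$ halvings are needed. They take at most $64H_r^2\log_2 r$
iterations in expectation.
\end{proofof}

This completes the proof of Theorem~\ref{theo:main}. The last argument waits
for both components to make a good jump in the same iteration. As a
supplement, we show that letting them jump one after the other saves a
logarithmic factor.

\begin{theorem}
\label{theo:sharper}
In the setting of Theorem~\ref{theo:main}, harmonic mutation even satisfies
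$\expect{T}=O(\log^2 r)$.
\end{theorem}

\begin{proof}
Let $x\in C$ be non-optimal and $B(x)=I\times J$. By the previous proof, it
suffices to halve $\abs{B(x)}$ or finish the run within $O(H_r)$ expected
iterations. Let $I'$ consist of the $\lceil\abs{I}/2\rceil$ elements of~$I$
with smallest~$d$, and $J'$ of the $\lceil\abs{J}/2\rceil$ elements of~$J$
with smallest~$u$, breaking ties arbitrarily. Both are intervals. Let
$\lambda$ be the largest among the values of $d$ on~$I'$ and of $u$ on~$J'$.
We speak of \emph{success} once the current point is optimal or has error at
most~$\lambda$. In the latter case, one side of its rectangle is a proper
subset of $I'$ or~$J'$, respectively, so the rectangle has been halved.

Remove $\lfloor\abs{I}/8\rfloor$ elements from each end of~$I'$ to obtain an
interval~$I''$ with $\abs{I''}\ge\abs{I}/4$. Before success, the current
point has error greater than~$\lambda$, and it has a neighbor in $I\times J$
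by Lemma~\ref{lem:landscape}(c). So \eqref{eq:hit} yields the following for
every iteration.
\begin{enumerate}
\item[(i)] With probability at least $1/(32H_r)$, the offspring keeps the
bias and has its angle in~$I''$. It is accepted, since $d\le\lambda$
on~$I''$.
\item[(ii)] If the angle is in~$I'$, then with probability at least
$1/(16H_r)$ the offspring keeps the angle and has its bias in~$J'$. This is
a success.
\end{enumerate}

An \emph{attempt} starts when the angle is in~$I''$ and lasts until success
or until the angle leaves~$I'$. Fix its starting point, and let $\tau$ be
its length and $q$ its success probability. Summing (ii) over its iterations
gives $q\ge\expect{\tau}/(16H_r)$. An iteration without success moves the
angle by at most $\abs{I}+1\le r/4$. A move by distance $j$ in this range
requires a mutation of the angle with $\ell\in\{j,r-j\}$, which has
probability at most $1/(jH_r)$. The expected total distance moved in the
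unsuccessful iterations of the attempt is therefore at most
\[
\expect{\tau}\cdot\frac{\abs{I}+1}{H_r}\le 32q\abs{I}.
\]
In a failed attempt, this distance exceeds $\abs{I}/8$. Hence
$(1-q)/8\le32q$, that is, $q\ge1/257$. In expectation, we thus need at most
$257$ attempts, each of which lasts at most $16H_r$ iterations and, by~(i),
is preceded by a wait of at most $32H_r$ iterations.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We have derived the three bounds of Fischer, Larsen and Witt for \quarter
from one formula for the symmetric difference of two arcs. Counting fitness
values replaces the progress estimates for local mutation, and counting
better search points replaces the drift analysis for harmonic mutation. The
same description of the landscape lowers the harmonic bound to
$O(\log^2 r)$, a bound that \cite{FLW23} obtains for the one-parameter
problem \textsc{Half}.

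We have not treated the other benchmarks of~\cite{FLW23}. With two neurons,
the error near an optimum of \textsc{TwoQuarters} is a sum of two maxima, so
the better points no longer form a product of intervals. It would be
interesting to extend the counting argument to such sums, especially for a
growing number of neurons.

\end{document}
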